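# The sample median and the DIRECT algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the median modification of DIRECT due to Finkel and Kelley, with at most one hyperrectangle of each size divided per iteration. For every Lipschitz function whose global minimizers form a null set, the median of the sampled values stays away from the minimum and the partitions remain quasi-uniform. If, in addition, the volumes of the sublevel sets obey a power law with a power-type remainder and the balance parameter $\epsilon$ is small, the improvement demanded by the median rule is eventually of exact order $\epsilon^2$. Replacing the median by an order statistic of sublinear power rank gives stretched-exponential convergence at a unique minimizer with two-sided power growth.

**Keywords** DIRECT · Global optimization · Sample median · Convergence rate

## 1 Introduction

The DIRECT algorithm of Jones, Perttunen and Stuckman [7] minimizes a function over a box using function values alone. It maintains a partition of the domain, and divides a member only if that member promises to improve the best value $f_{\min}$ by a certain *margin*. The original margin is $\epsilon|f_{\min}|$. Finkel and Kelley [4] traced two defects to this choice: sensitivity to additive scaling and slow asymptotic convergence. They proposed the margin $\epsilon(f_{\rm median}-f_{\min})$, where the median is taken over all sampled values.

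This removes the first defect. Its effect on the second is less clear, because the margin now depends on where the algorithm samples. Clustering near a minimizer lowers the median, which lowers the margin and permits more clustering. We ask where this feedback stops.

We consider the problem

$$f^*=\min_{x\in\Omega}f(x),\qquad \Omega=[0,1]^n, \tag{1}$$

where $f$ has Lipschitz constant $K>0$. Throughout, at most one hyperrectangle of each size is divided per iteration, as in [5]. We prove the following.

- If the minimizers form a null set, the median stays bounded away from $f^*$, for every $\epsilon>0$. After $N$ evaluations all hyperrectangles have size comparable to $N^{-1/n}$, as in a grid search (Theorem 3.2).
- Under the volume condition (15) and for small $\epsilon$, the margin is eventually of exact order $\epsilon^2$. The exponent does not depend on the dimension or on the growth of $f$. The $q$-quantile gives $\epsilon^{1/q}$, and the average gives $\epsilon/\log(1/\epsilon)$ (Theorem 4.4).
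- Let $f\in C^3$ have a unique global minimizer, which is interior, nondegenerate and not the center of a triadic grid cube. For small $\epsilon$, the median rule gives (Corollary 4.5)
$$\limsup N^{2/n}(f_{\min}-f^*)\asymp\epsilon^2\big(\log(1/\epsilon)\big)^{2/n}.$$

The theorems of [4] give conditions under which the original margin prevents a division. The median rule is tested there numerically. Liu [8] studied the average rule and proved scaling invariance of it and of related rules; see also [12]. Numerical comparisons are summarized in [11], and slow refinement is discussed in [6, 9]. Existing theory includes subsequential convergence [3] and finite-time upper bounds on the error [1]. We know of no published result on the long-run size of the median or of the margin it produces.

Section 2 describes the algorithm. Section 3 shows that the feedback stops, and Sect. 4 determines where. Section 5 gives a modification for which it continues. Our counting of near-optimal hyperrectangles is in the spirit of Munos [10], and the strictly convex barrier in Sect. 4 is a standard device from comparison principles.

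## 2 DIRECT

### 2.1 Selection and division

Let $\mathcal S_t$ be the partition after $t$ iterations, with $\mathcal S_0=\{\Omega\}$. We call its members *boxes*. A box $R$ has center $c_R$, *value* $f(c_R)$, and *size* $\alpha(R)$, the distance from its center to a vertex. The number of evaluations is $N_t=|\mathcal S_t|$.

**Definition 2.1** Given a margin $\eta_t\ge0$, a box $R\in\mathcal S_t$ is potentially optimal at time $t$ if, for some $\hat K>0$,

$$f(c_R)-\hat K\alpha(R)\le f(c_T)-\hat K\alpha(T)\quad\text{for all }T\in\mathcal S_t, \tag{2}$$

$$f(c_R)-\hat K\alpha(R)\le f_{\min}(t)-\eta_t. \tag{3}$$

Iteration $t+1$ divides one potentially optimal box of each size for which there is one. Ties are broken arbitrarily. To divide $R$, one goes through the directions of its longest sides, each time trisecting the piece containing $c_R$, and evaluates $f$ at the new centers. The order of the directions will not matter.

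For $0<q<1$, let $f_q(t)$ be any number such that at most $qN_t$ sampled values are less than $f_q(t)$ and at least $qN_t$ are at most $f_q(t)$. The *quantile rule* and the *average rule* are

$$\eta_t=\epsilon\,(f_q(t)-f_{\min}(t)), \tag{4}$$

$$\eta_t=\epsilon\,(f_{\rm avg}(t)-f_{\min}(t)). \tag{5}$$

The rule of [4] is (4) with $q=1/2$. These rules are unaffected by additive scaling, so we take $f^*=0$ in all proofs and write $M=\max f$. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

A box has *depth* $j$ if its volume is $3^{-j}$. If $j=kn+i$ with $0\le i<n$, it has $i$ sides of length $3^{-k-1}$ and $n-i$ of length $3^{-k}$. Its division gives two boxes of each depth strictly between $j$ and $(k+1)n$, and three cubes of depth $(k+1)n$.

Taking $\hat K$ large shows that a largest box is divided in every iteration. Hence every box is eventually divided, and every cube of the grid of side $3^{-k}$ occurs. Each such cube gives rise to $2\cdot3^{i-1}$ boxes of depth $kn+i$ for $0<i<n$. Thus the size at depth $j$, the cost of a division, and the number of boxes ever created at that depth are

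$$\alpha_j=\tfrac12\,3^{-k}\sqrt{n-8i/9},\qquad e_j=2(n-i),\qquad \beta_j=\begin{cases}3^j,&i=0,\\ 2\cdot3^{j-1},&i>0.\end{cases} \tag{6}$$

We use these formulas for all $j\in\mathbb Z$.

Depth $j$ is *selected at time* $t$ if iteration $t+1$ divides a box of that depth. Let $D_j(t)\le\min(t,\beta_j)$ be the number of its selections before time $t$, so that $N_t=1+\sum_je_jD_j(t)$. Let $a(t)$ be the least depth in $\mathcal S_t$, and put $h_t=\alpha_{a(t)}$. For $t\ge1$ we have $\beta_{a(t)-1}\le t\le\sum_{0\le j\le a(t)}\beta_j$, so

$$3^{a(t)}\asymp t,\qquad h_t\asymp t^{-1/n},\qquad f_{\min}(t)\le Kh_t. \tag{7}$$

### 2.2 The lower convex hull

Let $u_j(t)$ be the least value of a box of $\mathcal S_t$ of depth *at most* $j$, with $u_j(t)=\infty$ for $j<a(t)$. Since the partitions are nested,

$$u_j(t)\ge u_j(s)-Kh_s\qquad(s\le t). \tag{8}$$

**Lemma 2.2** *Depth $j$ is selected at time $t$ if and only if, for some $\hat K>0$,*

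$$u_i\ge u_j+\hat K(\alpha_i-\alpha_j)\ \text{ for all }i,\qquad \hat K\alpha_j\ge u_j-f_{\min}+\eta_t. \tag{9}$$

*In particular, let $\ell$ be a line with positive slope and $\ell(0)\le f_{\min}-\eta_t$. If some depth $i$ has $u_i<\ell(\alpha_i)$, then one such depth is selected.*

*Proof* The minimum of $u_i-\hat K\alpha_i$ over depths equals the minimum of $f(c_R)-\hat K\alpha(R)$ over boxes. If $j$ attains the former, a box attaining $u_j$ must have depth exactly $j$. So (9) restates (2) and (3). For the last assertion, minimize $u_i-\ell(\alpha_i)$. ∎

Define

$$V(v)=\operatorname{vol}\{x\in\Omega:f(x)-f^*\le v\},\qquad Q(y)=\min\{v\ge0:V(v)\ge y\}\quad(0\le y\le1).$$

As $f$ is continuous and $\Omega$ is connected, $V$ is strictly increasing on $[0,M]$. Hence $Q$ is continuous, $Q(0)=0$, and $Q(V(v))=v$ on $[0,M]$. For such $v$, the set $\{f\le v\}$ contains a cube of side $v/(K\sqrt n)$. Therefore

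$$Q(y)\le K\sqrt n\,y^{1/n}. \tag{10}$$

The next lemma says that each depth is worked through in nearly increasing order of value.

**Lemma 2.3** *For any margins there is a sequence $\rho_t\downarrow0$ such that, for all $j\ge a(t)$,*

$$|u_j(t)-Q(D_j(t)/\beta_j)|\le\rho_t, \tag{11}$$

$$u_i(t)\ge(u_j(t)-\rho_t)\,\alpha_i/\alpha_j\qquad(i\le j). \tag{12}$$

*Proof* The grid cubes of side $3^{-\lfloor j/n\rfloor}$ have diameter at most $6h_t$, and each gives rise to the same number of boxes of depth $j$.

A depth $j$ box not yet divided at time $t$, whether or not it has been created, lies in a member of $\mathcal S_t$ of depth at most $j$. On its grid cube, therefore, $f\ge u_j(t)-7Kh_t$. Conversely, by (8), a depth $j$ box selected at a time in $[s,t)$ has value at most $u_j(t)+Kh_s$. These observations give

$$\beta_jV(u_j(t)-8Kh_t)\le D_j(t)\le s+\beta_jV(u_j(t)+7Kh_s).$$

Take $s=\lfloor\sqrt t\rfloor$. Since $\beta_j\ge ct$ and $Q$ is uniformly continuous, (11) follows.

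If $j$ is not selected during $[\sqrt t,t)$, then (11) gives $u_j(t)=o(1)$, and (12) is trivial. Otherwise let $s<t$ be its last selection. Then $D_j(t)=D_j(s)+1$, so $u_j(t)=u_j(s)+o(1)$. By (9),

$$u_i(s)\ge(u_j(s)-f_{\min}(s))\,\alpha_i/\alpha_j\qquad(i\le j).$$

Now apply (7) and (8) and enlarge $\rho_t$. All errors are uniform in $j$. ∎

## 3 The role of the median

We first show that a small box can be divided only when many boxes are nearly as small.

**Lemma 3.1** *There is an integer $L=L(n,\epsilon)\ge1$ with the following property. If depth $j$ is selected at time $t\ge1$ and $\eta_t\ge\epsilon(v-f_{\min}(t))$, then*

$$\#\{R\in\mathcal S_t:f(c_R)\le v\}\le(2n+1)\sum_{i\ge j-L}D_i(t). \tag{13}$$

*Proof* If $f(c_R)\le v$, then (9) gives

$$\hat K(\alpha(R)-\alpha_j)\le v-f_{\min}\le\eta_t/\epsilon\le\hat K\alpha_j/\epsilon.$$

Thus $\alpha(R)\le(1+1/\epsilon)\alpha_j$, and $R$ came from a division at depth at least $j-L$, for a suitable $L$. A division gives at most $2n+1$ boxes. ∎

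**Theorem 3.2** *Let $f$ be Lipschitz continuous, and suppose that its global minimizers form a null set. Let $\epsilon>0$ and $0<q<1$, and suppose that $\eta_t\ge\epsilon(f_q(t)-f_{\min}(t))$ for all $t$. Then*

$$\sup_t\ \max_{R,T\in\mathcal S_t}\frac{\alpha(R)}{\alpha(T)}<\infty\qquad\text{and}\qquad\liminf_{t\to\infty}f_q(t)>f^*.$$

*Proof* Let $J(t)$ be the greatest depth selected up to time $t$. No box of $\mathcal S_t$ has depth above $J(t)+n$, so for the first assertion it suffices to bound $J(t)-a(t)$.

Suppose this is unbounded. Since $a$ is nondecreasing, there are times $T\to\infty$ at which $J=J(T)$ is selected and $J-a(T)\to\infty$. Write $a=a(T)$. Let $E$ be the set of times before $T$ at which some depth at least $J-L$ is selected. Lemma 3.1 gives $qN_T\le(2n+1)(L+1)|E|$. As $|E|\le T\le N_T$, there is a constant $\chi>0$ with

$$N_T\le CT,\qquad |E|\ge4\chi T. \tag{14}$$

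Pass to a subsequence along which $d_i=\lim D_{a+i}(T)/T$ exists for every $i\ge0$. By (14), $\sum_i d_i<\infty$. Choose $I$ with $\sum_{i>I}d_i<\chi$. Using (7), choose $y_0\in(0,1)$ so that $\sum_{0\le j\le a+I}(1+y_0\beta_j)\le\chi T$ for large $T$. Since $V(0)=0$, we have $Q(y_0)>0$.

Fix $i>I$ and let $T$ be large. Each of the following holds at no more than $\chi T+1$ times $s<T$:

- $s<\chi T$;
- a depth in $(a+I,a+i]$ is selected;
- a depth $j\le a+I$ with $D_j(s)<y_0\beta_j$ is selected.

Choose $s\in E$ at which none holds. Among the depths selected at time $s$, let $j'$ be the greatest not exceeding $a+i$, and let $j''$ be the least exceeding $a+i$. Both exist, because $a(s)\le a$ and $J-L>a+i$. By the choice of $s$ and by (11), $j'\le a+I$ and $u_{j'}(s)\ge Q(y_0)/2$.

Let $\ell$ be the line through $(\alpha_{j'},u_{j'}(s))$ and $(\alpha_{j''},u_{j''}(s))$. By (9), its slope lies between the slopes $\hat K$ belonging to $j''$ and $j'$. Hence its slope is positive, $\ell(0)\le f_{\min}(s)-\eta_s$, and no depth outside $(j',j'')$ lies below it. No depth inside that interval is selected, so by Lemma 2.2 no depth at all lies below $\ell$. Consequently

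$$u_{a+i}(s)\ge\frac{Q(y_0)}2\cdot\frac{\alpha_{a+i}-\alpha_{a+i+1}}{h_s}\ge c\,3^{-i/n}.$$

Here $c$ is independent of $i$, because $s\ge\chi T$ implies $h_s\le C\alpha_a$. By (10) and (11),

$$D_{a+i}(T)\ge c\,3^{-i}\beta_{a+i}\ge cT$$

for large $T$, again with $c$ independent of $i$. Thus $d_i\ge c$ for every $i>I$, contradicting summability.

It follows that every box of $\mathcal S_t$ has volume at least $c/N_t$. At least $qN_t$ boxes lie in $\{f\le f_q(t)+Kh_t\}$. Hence $\liminf f_q(t)\ge Q(cq)>0$. ∎

At least half of the sampled values are at least $f_{1/2}$, so $f_{\rm avg}-f_{\min}\ge\frac12(f_{1/2}-f_{\min})$. The theorem therefore covers the average rule too. For both (4) and (5) it gives $\liminf\eta_t>0$.

## 4 The parameter $\epsilon$

### 4.1 The volume condition

In this section we assume that, for some $b,\gamma>0$ and $0<\delta\le1$,

$$V(v)=b\,v^\gamma\big(1+O(v^\delta)\big)\qquad(v\downarrow0). \tag{15}$$

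This holds with $\gamma=n/2$ for a $C^3$ function whose global minimizers are finite in number, interior and nondegenerate. It also holds for every piecewise linear function whose minimizers form a null set, since $V$ is then a polynomial for small $v\ge0$. The example $\|x\|_1+1$ of [4] has $\gamma=n$.

We will show that the sampled values are roughly log-uniform between the margin $\eta$ and $M$. Their $q$-quantile should then be about $\eta^{1-q}$, and the equation $\eta=\epsilon\eta^{1-q}$ suggests $\eta=\epsilon^{1/q}$. To prove this we need the numbers of samples at different scales to agree up to summable errors. Agreement up to constant factors would not determine the exponent.

Multiplying $f$ and the margins by a constant, we take $b=1$. Put $r=1/\gamma$ and $p=nr$. By (10), $p\ge1$. Condition (15) gives

$$|Q(y)-y^r|\le Cy^{r(1+\delta)},\qquad Q(y)\asymp y^r,\qquad V(v)\asymp\min(1,v^\gamma). \tag{16}$$

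The natural scale of the values at depth $j$ is

$$w_j=w_j(t)=(t/\beta_j)^r,\qquad w_{j+n}=3^{-p}w_j.$$

Until Theorem 4.4 the margins are arbitrary, subject to

$$0<\eta_-:=\liminf\eta_t\le\eta_+:=\limsup\eta_t\le\eta_0,$$

where $\eta_0\le\min(1,M)$ is a sufficiently small constant. Constants depend only on $f$. The meaning of "large $t$" and of $o(1)$ may depend on the run, but not on the depth.

**Lemma 4.1** *Put $\Lambda(w)=1$ if $\gamma<n$, and $\Lambda(w)=\log(1/w)$ if $\gamma=n$. There are $c_0,c_1>0$ such that, for large $t$:*

*(i) $D_j(t)=0$ whenever $w_j(t)<c_0\eta_-$;*

*(ii) $u_j(t)\ge c_1w/\Lambda(w)-2\eta_+$ whenever $w=w_j(t)\le1/3$.*

*Proof* (i) Suppose $j$ is selected at a large time $s$. If $j-n\ge a(s)$, then (9), (11) and (16) give

$$\eta_-\le2\eta_s\le2\hat K\alpha_j\le u_{j-n}(s)\le Cw_j(s)+\rho_s.$$

Otherwise $\beta_{j-n}\le s$, and $w_j(s)\ge3^{-p}$. In both cases $w_j(t)\ge c_0\eta_-$ for all $t\ge s$. For the finitely many depths selected at early times, $w_j(t)\to\infty$.

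(ii) Let $\lambda=c_1w/\Lambda(w)$, with $c_1\le1$. We may assume $\lambda>2\eta_+$, and then $j=O(\log t)$. Suppose $s\in[t/2,t)$ and $u_j(s)<\lambda$. By Lemma 2.2, some depth $i$ below the line $\lambda(2\alpha/\alpha_j-1)$ is selected at time $s$. The line must be positive at $\alpha_i$, so $i<j+n$. By (11), $D_i(s)\le\beta_iV(2\lambda\alpha_i/\alpha_j)$. The number of such times $s$ is therefore at most

$$\sum_{0\le i<j+n}\big(1+\beta_iV(2\lambda\alpha_i/\alpha_j)\big)\le j+n+C\beta_j\lambda^\gamma\Lambda(\lambda).$$

Indeed, for $\gamma<n$ the volume terms are bounded by a geometric series, and for $\gamma=n$ they are at most $C\min(\beta_i,\beta_j\lambda^n)$.

Since $\beta_jw^\gamma=t$, the last term is at most $Cc_1^\gamma(2+\log(1/c_1))t$. This is less than $t/4$ for small $c_1$. Hence $u_j(s)\ge\lambda$ for some $s\in[t/2,t)$, and (8) completes the proof. ∎

### 4.2 How often each depth is selected

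If every depth were selected at every time, the points $(\alpha_j,u_j)$ would be close to $(\alpha_j,t^r\beta_j^{-r})$. These need not all lie on their lower convex hull, so some depths must wait.

The sequence $g_j=\beta_j^{-r}\alpha_j^{-p}$ has period $n$. Let $g$ be its minimum, and call $j$ *critical* if $g_j=g$. Let $H$ be the greatest convex function on $(0,\infty)$ with $H(\alpha_j)\le\beta_j^{-r}$ for all $j\in\mathbb Z$. Then $H(\alpha/3)=3^{-p}H(\alpha)$. Also $H(\alpha)\ge g\alpha^p$, with equality at critical sizes. It follows that, between consecutive critical sizes, $H$ is the lower convex hull of the points in that interval. Define

$$\theta_j=\beta_jH(\alpha_j)^\gamma\in(0,1].$$

This sequence has period $n$ and equals $1$ at critical depths.

For a fixed $j$, write $z_i=\alpha_i/\alpha_j$ and $\zeta_i=(\beta_j/\beta_i)^r\asymp z_i^p$. A supporting line of $H$ at $\alpha_j$ gives numbers $A,B$, depending only on $j$ modulo $n$, with

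$$Az_i-B\le\zeta_i\ \text{ for all }i,\qquad A-B=\theta_j^r. \tag{17}$$

Letting $i\to\infty$ shows that $B\ge0$, so $A>0$. If $\gamma=n$, then $H(\alpha)=g\alpha$. In that case $B=0$, and $Az_i=\zeta_i$ for critical $i$.

**Lemma 4.2** *Let $j\ge n$. If $\gamma<n$, put $\tau(s)=s$. If $\gamma=n$, put $\tau(s)=D_I(s)$, where $I$ is the greatest critical depth less than $j$. With $\sigma=\delta/(4+2r)$, for large $t$,*

$$-Ct\big(w_j^\sigma+(\eta_+/w_j)^\sigma\big)\le D_j(t)-\theta_j\tau(t)\le Ct\,w_j^\sigma. \tag{18}$$

*Proof* If $\gamma=n$, let $W=n$. If $\gamma<n$, fix an integer $W\ge n$ such that $c_1\zeta_{j-W}\ge Az_{j-W}$ for every $j$, which is possible because $p>1$, and put $I=j-W$.

Write $w=w_j(t)$ and $U_i(s)=u_i(s)/w$. We may assume that $w$ is below a small constant, since otherwise (18) is trivial. Then $t<\beta_{j-W}$, so $j-W\ge a(t)$. By Lemma 4.1(i), we may also assume $w\ge c_0\eta_-$. Errors $o(1)$ are then negligible compared with any fixed power of $w$. Thus (11) and (16) give

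$$|U_i(s)-\zeta_i(D/t)^r|\le C_0w^\delta \tag{19}$$

whenever $i\ge j-W$, $\sqrt t\le s\le t$, $D\ge0$ and $|D-D_i(s)|\le1$.

*Step 1: the upper bound.* Let $\gamma<n$. We may assume that $j$ was last selected at a time $s\in[\sqrt t,t)$, since otherwise $D_j(t)\le\sqrt t+1$. By the description of $H$, the point $(1,\theta_j^r)$ is a convex combination of at most two points $(z_i,\zeta_i)$ with $|i-j|\le n$. By (9), $U_j(s)$ is at most the same combination of the $U_i(s)$. Since $D_i(s)\le t$, (19) gives

$$(D_j(t)/t)^r\le\theta_j^r+Cw^\delta.$$

If $\gamma=n$, then (12) and (19) give instead

$$(D_j(t)/t)^{1/n}\le(\theta_jD_I(t)/t)^{1/n}+Cw^\delta.$$

Each inequality implies the upper bound in (18).

*Step 2: a barrier.* Put $\xi=w^\delta+\eta_+/w$. For the lower bound we may assume that $\xi$ is small. After enlarging $C_0$, we have

$$U_m(s)\ge\big(A(\tau(s)/t)^r-C_0\xi\big)z_m\qquad(m\le I,\ \sqrt t\le s\le t). \tag{20}$$

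For $m=I$ this follows from (19) if $\gamma=n$, and from Lemma 4.1(ii) and the choice of $W$ if $\gamma<n$. Inequality (12) extends it to $m<I$.

Define $\kappa$ by $\kappa^{2+r}=C_1\xi$, where $C_1\ge1$ is a large constant, and put

$$\Phi(z)=Az-B-\kappa\sqrt z,\qquad P=\{i>I:\Phi(z_i)>0\}.$$

For small $\xi$ we have $\kappa<1/3$ and $j\in P$. By (17), every $i\in P$ satisfies

$$\kappa/A<\sqrt{z_i}\le C,\qquad \zeta_i>\kappa\sqrt{z_i}\ge c\kappa^2. \tag{21}$$

In particular $\Phi'(z_i)>0$ and $|P|\le C\log(1/\kappa)$.

*Claim.* Let $s\le t$ and $\kappa t\le\mu\le\tau(s)$. Put $\lambda=(\mu/t)^r$ and $\Delta_m=U_m(s)-\lambda\Phi(z_m)$. Suppose that $i\in P$ satisfies $\Delta_i\le C_0\xi$, and $\Delta_i\le\Delta_m+2C_0\xi$ for all $m\in P$. Then $i$ is selected at time $s$.

To prove this, note that $s\ge\kappa t\ge\sqrt t$ and $\lambda\ge\kappa^r$. If $m>I$ and $m\notin P$, then $\Delta_m\ge0$. If $m\le I$, then $\Delta_m\ge-C_0\xi z_m$ by (20). So $\Delta_m-\Delta_i\ge-2C_0\xi(1+z_m)$ for all $m$.

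Ratios of distinct sizes are bounded away from $1$, so $(\sqrt{z_m}-\sqrt{z_i})^2\ge c(z_m+z_i)$ for $m\ne i$. Using (21), we obtain

$$\begin{aligned}U_m-U_i-\lambda\Phi'(z_i)(z_m-z_i)&=\Delta_m-\Delta_i+\lambda\kappa\frac{(\sqrt{z_m}-\sqrt{z_i})^2}{2\sqrt{z_i}}\\&\ge(c\kappa^{2+r}-2C_0\xi)(1+z_m)\ge0\end{aligned}$$

if $C_1$ is large. Likewise,

$$U_i-\lambda\Phi'(z_i)z_i=\Delta_i-\lambda\big(B+\tfrac12\kappa\sqrt{z_i}\big)\le C_0\xi-c\kappa^{2+r}\le-2\xi\le-\eta_s/w.$$

Thus (9) holds at depth $i$ with $\hat K=w\lambda\Phi'(z_i)/\alpha_j$. This proves the claim.

*Step 3: reaching the barrier.* For $i\in P$ let $\varphi_i=(\Phi(z_i)/\zeta_i)^\gamma\in(0,1]$. In the notation of the claim, (19) gives

$$D_i(s)\ge\varphi_i\mu\ \Rightarrow\ \Delta_i\ge-C_0\xi,\qquad D_i(s)\le\varphi_i\mu+1\ \Rightarrow\ \Delta_i\le C_0\xi. \tag{22}$$

Call a time $s\le t$ with $\tau(s)\ge\kappa t$ *deficient* if $D_m(s)<\varphi_m\kappa t$ for some $m\in P$. At a deficient time, take $\mu=\kappa t$ and let $i$ minimize $\Delta_i$ over $P$. By (22) and the claim, $i$ is selected. By (19) and (21),

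$$\zeta_i(D_i(s)/t)^r\le\kappa^r\zeta_i+2C_0\xi\le C\kappa^r\zeta_i,$$

so $D_i(s)\le C\kappa t$. Hence there are at most $C\kappa t\log(1/\kappa)$ deficient times.

The function $\tau$ starts at zero and has increments $0$ or $1$. Therefore either $\tau(t)\le C\kappa t\log(1/\kappa)$, or there is a time $s_1\le t$ which is not deficient and satisfies

$$\kappa t\le\tau(s_1)\le C\kappa t\log(1/\kappa).$$

*Step 4: following the barrier.* In the second case put $\mu(s)=\kappa t+\tau(s)-\tau(s_1)$. We show by induction that

$$D_i(s)\ge\varphi_i\mu(s)\qquad(i\in P,\ s_1\le s\le t).$$

This holds at $s_1$. Suppose it holds at $s<t$. By (22) and the claim, every $i\in P$ with $D_i(s)\le\varphi_i\mu(s)+1$ is selected. Hence all $i\in P$ satisfy $D_i(s+1)\ge\varphi_i\mu(s)+1\ge\varphi_i\mu(s+1)$.

Finally, $\varphi_j=(\theta_j^r-\kappa)^\gamma\ge\theta_j-C\kappa$. So in both cases

$$D_j(t)\ge\theta_j\tau(t)-C\kappa t\log(1/\kappa).$$

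Since $\kappa\log(1/\kappa)\le\sqrt\kappa\le C(w^\sigma+(\eta_+/w)^\sigma)$, the proof is complete. ∎

### 4.3 The sampled values and the margin

Let $F_t(v)$ be the number of sampled values at time $t$ that are at most $v$. Write $\log_+=\max(\log,0)$.

**Proposition 4.3** *There are numbers $m_t\asymp t$ such that, for each fixed $v\in(0,M]$ and all large $t$,*

$$\log\frac v{\eta_+}-C\le\frac{F_t(v)}{m_t}\le\log_+\frac v{\eta_-}+C, \tag{23}$$

$$\log\frac1{\max(v,\eta_+)}-C\le\frac{N_t-F_t(v)}{m_t}\le\log\frac1v+C. \tag{24}$$

*The constants do not depend on $v$ or on the margins.*

*Proof* We first find $\tau_t\in[ct,t]$ such that, for all $j\ge0$,

$$-Ct\big(w_j^\sigma+(\eta_+/w_j)^\sigma\big)\le D_j(t)-\theta_j\tau_t\le Ct\,w_j^\sigma. \tag{25}$$

For $j<n$ this is trivial, as $w_j\to\infty$. If $\gamma<n$, take $\tau_t=t$.

If $\gamma=n$, sum (18) over consecutive critical depths. The errors form geometric series, so for critical $I<I'$,

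$$-C_2t\big(w_I^\sigma+(\eta_+/w_{I'})^\sigma\big)\le D_{I'}(t)-D_I(t)\le C_2t\,w_I^\sigma.$$

Let $\tau_t\le t$ be the supremum of $D_I(t)-C_2tw_I^\sigma$ over critical $I\ge0$. The last display gives (25) at critical depths, and (18) extends it to the others.

To bound $\tau_t$ below, fix a small constant $w_*$ and a critical $I$ with $w_*/3\le w_I\le w_*$. If $\eta_0$ is small in terms of $w_*$, Lemma 4.1(ii), (10) and (11) give $D_I(t)\ge ct/(\log(1/w_*))^n$, with $c$ independent of $w_*$. For small $w_*$ this is at least $2C_2tw_*^\sigma$. Hence $\tau_t\ge ct$.

Next we relate depths to values. A division at depth $j$ and time $s$ produces $e_j$ values within $\rho_s+Kh_s$ of $Q(D_j(s)/\beta_j)$. Apart from finitely many divisions, a value at most $v$ therefore requires

$$D_j(s)\le\beta_jV(2v)\le Ct(v/w_j)^\gamma,$$

and a value above $v$ requires

$$t\ge D_j(s)\ge\beta_jV(v/2)\ge ct(v/w_j)^\gamma.$$

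So, for large $t$, the $O(\log t)$ depths with $w_j>v$ together produce at most $Ct$ values not exceeding $v$. Similarly, the depths with $w_j\le v$ produce at most $Ct$ values above $v$. Hence

$$\Big|F_t(v)-\sum_{w_j\le v}e_jD_j(t)\Big|\le Ct.$$

Let $\Theta=(p\log3)^{-1}\sum_{j=0}^{n-1}e_j\theta_j$ and $m_t=\Theta\tau_t$. By periodicity, for $0<v_1\le v_2$,

$$\Big|\sum_{v_1<w_j\le v_2}e_j\theta_j-\Theta\log\frac{v_2}{v_1}\Big|\le C.$$

Now sum (25) with weights $e_j$. For the lower bounds, retain only depths with $\eta_+<w_j\le M$; the errors then total at most $Ct$. For the upper bounds, depths with $w_j<c_0\eta_-$ contribute nothing, and depths with $w_j>M$ contribute at most $2n\sum_{w_j>M}\beta_j\le Ct$. On the remaining depths the errors again total at most $Ct$. This gives (23) and (24). ∎

We can now determine where the feedback stops.

**Theorem 4.4** *Let $f$ be Lipschitz continuous and satisfy (15). Put*

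$$G(\epsilon)=\begin{cases}\epsilon^{1/q}&\text{for the quantile rule (4)},\\ \epsilon/\log(1/\epsilon)&\text{for the average rule (5)}.\end{cases}$$

*There are $c,C,\epsilon_0>0$, depending only on $f$ and $q$, such that for $0<\epsilon\le\epsilon_0$,*

$$c\,G(\epsilon)\le\liminf_{t\to\infty}\eta_t\le\limsup_{t\to\infty}\eta_t\le C\,G(\epsilon).$$

*Moreover, $N_t\asymp t\log(1/\epsilon)$ for large $t$. In particular, under the median rule, eventually*

$$f_{\rm median}(t)-f^*\asymp\epsilon\qquad\text{and}\qquad\eta_t\asymp\epsilon^2.$$

*Proof* Theorem 3.2 gives $\eta_->0$, and clearly $\eta_+\le M\epsilon$. So Proposition 4.3 applies for small $\epsilon$. With $v=M$ it gives

$$ct\log(1/\eta_+)\le N_t\le Ct\log(1/\eta_-). \tag{26}$$

Consider the quantile rule. Since $f_{\min}(t)\to0$, the lower and upper limits of $f_q(t)$ are $\eta_-/\epsilon$ and $\eta_+/\epsilon$.

First take $v=\eta_+/(2\epsilon)$. Infinitely often $f_q(t)>v$, and then $(1-q)F_t(v)\le q(N_t-F_t(v))$. By (23) and (24),

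$$(1-q)\log(1/\epsilon)\le q\log(\epsilon/\eta_+)+C.$$

Hence $\eta_+\le C\epsilon^{1/q}$.

Next take $v=\min(M,2\eta_-/\epsilon)$. Infinitely often $f_q(t)\le v$, and then $q(N_t-F_t(v))\le(1-q)F_t(v)$. Thus

$$q\log\frac1{\max(v,\eta_+)}\le(1-q)\log(1/\epsilon)+C,$$

so $\max(v,\eta_+)\ge c\epsilon^{1/q-1}$. For small $\epsilon$, the bound on $\eta_+$ forces the maximum to be $v$. Therefore $\eta_-\ge\epsilon v/2\ge c\epsilon^{1/q}$.

For the average rule, we show that the sum of the sampled values is comparable to $t$. By (7), at least $ct$ boxes meet $\{f>M/2\}$, and for large $t$ their values exceed $M/4$. In the other direction, (11) and (16) bound the sum by

$$C\sum_{w_j\le1}tw_j+C\sum_{w_j>1}\beta_j+o(N_t)\le Ct,$$

where $o(N_t)=o(t)$ by (26). Hence $f_{\rm avg}(t)\asymp t/N_t$, and (26) gives

$$\eta_+\le\frac{C\epsilon}{\log(1/\eta_+)},\qquad \eta_-\ge\frac{c\epsilon}{\log(1/\eta_-)}.$$

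The first inequality and $\eta_+\le M\epsilon$ give the upper bound. For small $\epsilon$ the second forces $\eta_-\ge\epsilon^2$, and then gives the lower bound.

For both rules, the estimate of $N_t$ now follows from (26). ∎

To pass from the margin to the error, suppose that for some $x^*\in\Omega$ and $p\ge1$,

$$f(x)-f^*\asymp\|x-x^*\|^p\qquad(x\in\Omega). \tag{27}$$

Under (15), this exponent necessarily equals $n/\gamma$, as in our notation above.

**Corollary 4.5** *In the setting of Theorem 4.4, assume (27). Suppose that $x^*$ is not the center of a grid cube of side $3^{-k}$ for any $k$. Then, for small $\epsilon$ and with constants depending only on $f$ and $q$,*

$$\limsup_{t\to\infty}N_t^{p/n}\,(f_{\min}(t)-f^*)\asymp G(\epsilon)\big(\log(1/\epsilon)\big)^{p/n}.$$

*Proof* Choose $j$ with $C_3\eta_+\le w_j(t)\le3^pC_3\eta_+$. For a large constant $C_3$ and small $\epsilon$, (25) gives $D_j(t)\ge ct$. So $u_j(t)\ge c\eta_+$ for large $t$. A box containing $x^*$ has value $o(1)$, and its depth must therefore exceed $j$. Hence

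$$f_{\min}(t)\le C\alpha_j^p\le C\eta_+t^{-p/n}.$$

Conversely, let $k(t)$ be the least $k$ with $w_{kn}(t)<c_0\eta_-$. It takes every large integer value. By Lemma 4.1(i), all boxes have depth at most $nk(t)$, so every sampled point is the center of a grid cube of side $3^{-k(t)}$.

The distance from $x^*$ to the centers at scale $3^{-k}$ is at least $3^{-k}/6$ for infinitely many $k$. Otherwise the nearest centers at successive scales would eventually coincide, and would equal $x^*$. Thus, infinitely often,

$$f_{\min}(t)\ge c\,3^{-pk(t)}\ge c\,\eta_-t^{-p/n}.$$

Theorem 4.4 completes the proof. ∎

For such functions the median rule retains the grid search exponent $p/n$. Its gain is in the constant: apart from the logarithm, the error is proportional to $\epsilon^2$.

## 5 A modified rule

The proof of Theorem 3.2 uses the fact that the rank of the median is proportional to $N_t$. This suggests using a smaller rank. Fix $0<\nu<1$ and let $k_t=\lceil(t+1)^\nu\rceil\le N_t$. Write $f_{(k)}$ for the $k$th smallest sampled value, and take

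$$\eta_t=\epsilon\,\big(f_{(k_t)}(t)-f_{\min}(t)\big). \tag{28}$$

This rule is also unaffected by additive and positive multiplicative scaling.

**Theorem 5.1** *Use the margin (28) with any $\epsilon>0$. Then*

$$h_t\le CN_t^{-1/((2-\nu)n)},$$

*where $C$ depends only on $n$, $\epsilon$ and $\nu$. If $f$ satisfies (27), then, with constants also depending on $f$,*

$$f_{\min}(t)-f^*\le C\exp\big(-cN_t^{(1-\nu)/(2-\nu)}\big).$$

*Proof* Let $T_j$ be the first time at which a depth at least $j$ is selected. For $j>L$, Lemma 3.1 gives

$$T_j^\nu\le k_{T_j}\le(2n+1)L\,(T_j-T_{j-L}).$$

By concavity, $T_j^{1-\nu}-T_{j-L}^{1-\nu}\ge c$. So all depths selected before time $t\ge1$ are at most $Ct^{1-\nu}$, and $N_t\le Ct^{2-\nu}$. The first assertion follows from (7).

Now assume (27), fix $t\ge1$, and write $k=k_t$. Let $\Omega_j$ be the cube obtained by shrinking $\Omega$ about $x^*$ to volume $\min(1,k3^{-j})$. For $s\le t$, let $j(s)$ be the least $j$ such that a box of $\mathcal S_s$ of depth at most $j$ meets $\Omega_j$. This is nondecreasing in $s$.

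Write $j=j(s)$. All boxes of $\mathcal S_s$ meeting $\Omega_{j-1}$ have depth at least $j$, and one has depth exactly $j$. Either they comprise all of $\mathcal S_s$, or there are at least $k$ of them by volume. In both cases there are at least $k_s$. By (27), their values are at most $\lambda_j=C_4k^{p/n}\alpha_j^p$, for a constant $C_4$. Hence

$$u_j(s)\le\lambda_j,\qquad \eta_s\le\epsilon\lambda_j.$$

Apply Lemma 2.2 to the line $(1+\epsilon)\lambda_j(2\alpha/\alpha_j-1)$. At time $s$ it yields a selected box of depth $i$, with $\alpha_i>\alpha_j/2$ and hence $i<j(t)+n$, whose value is at most

$$Ck^{p/n}\alpha_j^{p-1}\alpha_i\le Ck^{p/n}\alpha_i^p.$$

By (27), its center is within $Ck^{1/n}\alpha_i$ of $x^*$. Boxes of the same depth have disjoint interiors, so each depth contains at most $Ck$ such boxes. One is divided in every iteration, and therefore $t\le Ck(j(t)+n)$. It follows that $j(t)\ge ct^{1-\nu}-n$ and

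$$f_{\min}(t)\le\lambda_{j(t)}\le C\exp(-ct^{1-\nu}).$$

Since $t\ge cN_t^{1/(2-\nu)}$, the proof is complete. ∎

For $\nu$ near $1$, the exponent for the largest box is near the grid exponent $1/n$, while under (27) the error decays faster than every power of $N_t$. Methods that do not use convex hull selection attain faster local rates under comparable hypotheses [2, 10]. Theorem 5.1 shows that, within DIRECT, changing the rank alone is enough to escape algebraic convergence.

## 6 Conclusion

For Lipschitz functions whose minimizers form a null set, the feedback in the median rule cannot drive the margin to zero. Under (15) and for small $\epsilon$, it stops at a margin of order $\epsilon^2$. The corresponding order for the average rule is $\epsilon/\log(1/\epsilon)$, so the two rules behave quite differently with the same parameter.

We have not estimated when this asymptotic regime begins, and we do not claim that the margin converges. The proofs use the restriction to one division per size in each iteration. They apply to the version that divides all tied boxes only on runs in which no such ties occur.
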